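# One-Dimensional Phase Retrieval: Patch Statistics, Exact Rounding and Redundant Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phase retrieval asks for a signal with a given Fourier magnitude, and a regularizer is commonly used to choose among the solutions. Wong, Lou, Marchesini and Zeng showed that the gradient energies $\|\nabla^n x\|_2^2$ take the same value on all solutions. We ask what other local statistics the binary solutions must share, and prove that there are none. Any stationary binary processes with the same autocorrelation can be approximated, in their patch frequencies, by finite binary signals whose Fourier magnitudes are *exactly* equal. Consequently, a continuous function of patch frequencies is redundant to the measurements if and only if it is a function of the gradient energies. The proof rests on a converse to box relaxation, which rounds gray-level signals with equal magnitudes to longer binary signals with equal magnitudes. We also give extensions to images and to oversampled measurements.

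## 1. Introduction

A diffraction experiment records the magnitude $|\mathcal Fx|$ of the discrete Fourier transform of a signal $x$, and *phase retrieval* (PR) is the task of finding $x$ from this record. Signals with the same magnitude are called *homometric*. Shifts and reflections give trivial examples, and Patterson [1] found non-trivial ones among binary signals.

Homometric signals are described algebraically by the factorization theorems of Rosenblatt and Seymour [2, 3]. These theorems do not say which factorizations give binary signals, or what those signals look like. Later work treats small supports [4], product constructions [5], finite alphabets [6], unions of intervals [7], and the higher-order correlations needed to remove all ambiguity [8].

Much more flexibility is known when the autocorrelations agree only on average. Höffe and Baake [9] observed that the Rudin–Shapiro sequence and fair coin tossing have the same diffraction in the infinite-volume limit. Baake and Grimm [10] constructed examples of every intermediate entropy. Texture ensembles with equal low-order statistics are classical in vision [11]. These are not ambiguities of the finite PR problem, since finite samples have different speckle patterns [12]. Yellott [13] stressed this distinction for textures and constructed particular images with exactly equal autocorrelations.

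In practice one selects a solution by minimizing a regularizer, such as the total variation [14]. Wong, Lou, Marchesini and Zeng [15] proved that $\|\nabla^n x\|_2$ is *redundant*, meaning that it is determined by $|\mathcal Fx|$. They also proved that relaxing the binary constraint to the box $[0,1]^N$ adds no solutions when a binary solution exists. Together these results raise a question. Binary solutions are scarce, so they might share more than general solutions do. Which regularizers are redundant for binary signals, and how different can two binary solutions look?

Our contributions are the following three.

1. We determine all limiting patch statistics of exactly homometric binary signals (Theorem 3.3). Equality of autocorrelations is the only constraint. Thus every ambiguity between stationary binary processes, including those of [9, 10], is a limit of exact finite ambiguities.
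2. We show that the gradient energies of [15] generate all redundant patch regularizers (Theorem 3.1), and find the largest asymptotic variation of every other one (Corollary 3.5).
3. We prove that every dyadic ambiguity in the box is obtained by averaging a binary ambiguity (Theorem 4.1).

Section 2 fixes the notation. Section 3 states the characterization theorem and its consequences for regularization. Section 4 presents the two results on the box that imply it, followed by extensions to other sampling schemes. Section 5 concludes. All proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notations

Signals of length $N$ are indexed by $\mathbb Z_N$.

- We write $\widehat x(\zeta)=\sum_{k=0}^{N-1}x_k\zeta^k$. The vector $\mathcal F_Mx$ lists these values at the $M$-th roots of unity, and $\mathcal F=\mathcal F_N$.
- The periodic autocorrelation is $\mathrm{Aut}_p(x)_s=\sum_k x_{k+s}x_k$. For real signals, $|\mathcal Fx|=|\mathcal Fy|$ is equivalent to $\mathrm{Aut}_p(x)=\mathrm{Aut}_p(y)$.
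- The periodic difference is $(\nabla x)_k=x_{k+1}-x_k$, and $\nabla^n$ is its $n$-th power.
- Two signals $X,Y:\mathbb Z_N\to\mathbb R^L$ with $L$ channels are *homometric* if
$$\widehat X(\zeta)\widehat X(\zeta)^*=\widehat Y(\zeta)\widehat Y(\zeta)^*\qquad\text{whenever }\zeta^N=1 .$$
Equivalently, all cross-correlations $\sum_kX_i(k+s)X_{i'}(k)$ agree with those of $Y$. For $L=1$ this is equality of magnitudes.
- A signal $Z$ of length $2^aN$ *refines* a signal $X$ of length $N$ if, for every $k$, the average of $Z$ over the residue class $k$ modulo $N$ is $X(k)$. Refinement is transitive.
- A number or vector is *dyadic* if its entries lie in $\mathbb Z[1/2]$.

### 2.2. Patch Statistics

- A *process* is a shift-invariant probability measure $\mu$ on $\{0,1\}^{\mathbb Z}$. Its autocorrelation is $\gamma_\mu(s)=\mathbb E_\mu[x_0x_s]$. Its *patch distribution* $\mathrm{pat}_w(\mu)$ is the law of $(x_0,\dots,x_{w-1})$. The processes form a convex, weakly compact set, and $\mathcal M(\gamma)$ denotes those with autocorrelation $\gamma$.
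- A signal $x\in\{0,1\}^N$ defines a process $\mu_x$ by periodic extension and a uniform random shift. Then $\gamma_{\mu_x}=\mathrm{Aut}_p(x)/N$, and $\mathrm{pat}_w(x):=\mathrm{pat}_w(\mu_x)$ lists the frequencies of the words of length $w$ in $x$.
- A *patch regularizer of width $w$* is a function $R(x)=\Phi(\mathrm{pat}_w(x))$ with $\Phi$ continuous. Examples are $\|\nabla^nx\|_1/N$, the average of any local penalty, and block entropy.

For a function $X$ on a finite set, $\mathrm{law}(X)$ is the distribution of $X(k)$ for uniform $k$. If $X$ takes values in $[0,1]^L$ and $p$ is a distribution on $\{0,1\}^L$, we use the transport distance
$$D(X,p)=\min\mathbb E\|X(k)-a\|_1 ,$$
where the minimum is over couplings of a uniform $k$ with $a\sim p$. It has the following elementary properties.

- **(D1)** We have $D\le L$. If the domain is partitioned, $D$ is at most the weighted average of its values on the parts. Changing $X$ changes $D$ by at most the mean $\ell_1$ change, and replacing $p$ by $p'$ changes it by at most $L\|p-p'\|_1$.
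- **(D2)** If $X$ is binary, then $\frac12\|\mathrm{law}(X)-p\|_1\le D(X,p)\le L\|\mathrm{law}(X)-p\|_1$.
- **(D3)** If $Z$ takes values in $[0,1]^L$ and refines $X$, then $D(Z,p)\le D(X,p)$. This holds because $v\mapsto\|v-a\|_1$ is affine on the box when $a$ is binary.

## 3. Regularization and Patch Statistics in Phase Retrieval

Let $\mathrm{Sol}(b)=\{x\in\{0,1\}^N:|\mathcal Fx|=b\}$. The regularized binary PR problem is
$$\text{minimize } R(x)\quad\text{s.t.}\quad x\in\mathrm{Sol}(b).$$
The ability of $R$ to distinguish solutions is measured by
$$\Delta_N(R)=\max\big\{|R(x)-R(y)|:\ x,y\in\{0,1\}^N,\ |\mathcal Fx|=|\mathcal Fy|\big\}.$$
By [15, Theorem 3.1], $|\mathcal Fx|=|\mathcal Fy|$ implies $\|\nabla^nx\|_2=\|\nabla^ny\|_2$ for all $n\ge0$. Our first theorem shows that this accounts for all redundancy.

**Theorem 3.1.** *For a patch regularizer $R$ of width $w$, the following statements are equivalent:*

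1. *$\Delta_N(R)=0$ for every $N$;*
2. *$\Delta_{2^n}(R)\to0$ as $n\to\infty$;*
3. *there is a function $G$ such that, for every $N$ and every $x\in\{0,1\}^N$,*
$$R(x)=G\Big(\tfrac1N\|x\|_2^2,\ \tfrac1N\|\nabla x\|_2^2,\ \dots,\ \tfrac1N\|\nabla^{w-1}x\|_2^2\Big).$$

*Remark 3.2.* For binary signals, $\|\nabla x\|_1=\|\nabla x\|_2^2$ and $\|\nabla^2x\|_1=2\|\nabla x\|_2^2$. Total variation of first and second order is therefore redundant. Total variation of third order is not (Appendix D).

Theorem 3.1 follows from the next characterization, which is our main result. It requires no ergodicity or mixing assumption.

**Theorem 3.3.** *For processes $\mu_1,\dots,\mu_r$, the following statements are equivalent:*

1. *$\gamma_{\mu_1}=\dots=\gamma_{\mu_r}$;*
2. *for every $w\ge1$ and $\epsilon>0$ there is a power of two $N_0$ such that, for every multiple $N$ of $N_0$, there are $x^{(1)},\dots,x^{(r)}\in\{0,1\}^N$ with*
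$$|\mathcal Fx^{(1)}|=\dots=|\mathcal Fx^{(r)}|\qquad\text{and}\qquad\|\mathrm{pat}_w(x^{(j)})-\mathrm{pat}_w(\mu_j)\|_1<\epsilon\ \text{ for all }j .$$

A single sequence of measurements can therefore exhibit all processes with a given autocorrelation at once.

**Corollary 3.4.** *Suppose $\mathcal M(\gamma)\ne\emptyset$. There are measurements $b_n\in\mathbb R^{2^n}$ such that, for every $w$, the set $\mathrm{pat}_w(\mathrm{Sol}(b_n))$ converges to $\mathrm{pat}_w(\mathcal M(\gamma))$ in Hausdorff distance.*

**Corollary 3.5.** *Every patch regularizer $R=\Phi\circ\mathrm{pat}_w$ satisfies*
$$\lim_{n\to\infty}\Delta_{2^n}(R)=\max\big\{|\Phi(\mathrm{pat}_w(\mu))-\Phi(\mathrm{pat}_w(\mu'))|:\ \gamma_\mu=\gamma_{\mu'}\big\}.$$

*Remark 3.6.* The Rudin–Shapiro process and fair coin tossing both have $\gamma(0)=1/2$ and $\gamma(s)=1/4$ for $s\ne0$ [9, 10]. Hence there are binary signals with identical Fourier magnitudes, one with nearly the patch frequencies of the Rudin–Shapiro sequence and the other with nearly uniform patch frequencies. To the best of our knowledge, even this special case is new.

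## 4. From Box Constraint to Binary Constraint

For $x\in[0,1]^N$, the magnitudes determine $\sum x_k$ and $\sum x_k^2$. They therefore determine
$$V(x)=\frac1N\sum_kx_k(1-x_k).$$
The case $V=0$ gives the box relaxation theorem of [15]: if one solution in the box is binary, then all are. When $V>0$, the solutions all need the same amount of added variance to become binary. We show that it can be added to all of them in step, keeping their magnitudes equal.

**Theorem 4.1.** *Let $X^{(1)},\dots,X^{(r)}:\mathbb Z_N\to[0,1]^L$ be dyadic. They are homometric if and only if they have homometric refinements $Z^{(1)},\dots,Z^{(r)}:\mathbb Z_{2^aN}\to\{0,1\}^L$ for some $a\ge0$.*

The rounding removes one binary digit at a time, as in discrepancy theory [16]. To make it exact, every correction is placed on frequencies that nothing else uses.

*Remark 4.2.* The signals $(1,\frac12,\frac12,0)$ and $(1,0,\frac12,\frac12)$ are reflections of each other. The construction refines them to the binary signals of length 16 supported on
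$$\{0,1,2,4,6,8,9,12\}\qquad\text{and}\qquad\{0,2,3,4,7,8,10,12\},$$
which form a non-trivial ambiguity.

### 4.1. Ambiguities in the Box

Theorem 4.1 lets us work in the box, where small errors can be absorbed.

**Theorem 4.3.** *Let $p_1,\dots,p_r$ be distributions on $\{0,1\}^L$ with the same second-moment matrix $\mathbb E[aa^T]$, and let $\epsilon>0$. There are a power of two $N$ and homometric dyadic signals $X^{(j)}:\mathbb Z_N\to[0,1]^L$ with $D(X^{(j)},p_j)<\epsilon$ for all $j$.*

The proof starts from tables of independent samples from $p_j$. A Walsh coefficient of such a table has almost the same law for every $j$. This allows us to take one collection of coefficients, each with its own frequency, and group it into tables in $r$ different ways. Moving a coefficient from one table to another changes only a phase.

Giving different tables disjoint spectra goes back to McFarland's difference sets [17]. The grouping is a simple instance of Rödl's nibble [18]. Spreading Fourier coefficients and then packing their frequencies also appears in recent work on flat Littlewood polynomials [19]. The passage to a cyclic group uses the reflection of factors from [2]. We prove everything needed from these ideas.

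Theorems 4.1 and 4.3, with (D2) and (D3), immediately give the multichannel form of our main result.

**Corollary 4.4.** *Under the assumptions of Theorem 4.3, there are a power of two $N$ and homometric signals $Z^{(j)}:\mathbb Z_N\to\{0,1\}^L$ with $\|\mathrm{law}(Z^{(j)})-p_j\|_1<\epsilon$ for all $j$.*

### 4.2. Extensions to Other Sampling Schemes

For images, any two stationary binary textures with equal second-order statistics have approximate representatives with exactly equal power spectra.

**Theorem 4.5.** *Let $\mu_1,\dots,\mu_r$ be shift-invariant measures on $\{0,1\}^{\mathbb Z^2}$ with the same autocorrelation. For every $w$ and $\epsilon>0$, there are binary images of a common size $N\times N$ with equal two-dimensional Fourier magnitudes, whose $w\times w$ patch distributions are within $\epsilon$ of those of $\mu_1,\dots,\mu_r$ in $\ell_1$.*

For additive regularizers, the classification holds at every large length and under any amount of oversampling.

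**Theorem 4.6.** *Let $R(x)=\sum_{k\in\mathbb Z_N}\phi(x_k,\dots,x_{k+w-1})$, where $\phi:\{0,1\}^w\to\mathbb R$. Exactly one of the following holds:*

1. *on binary signals, $R$ is a fixed linear combination of $N$ and $\|\nabla^nx\|_2^2$, $0\le n<w$;*
2. *there is $c>0$ such that, for every large $N$, some $x,y\in\{0,1\}^N$ satisfy $|R(x)-R(y)|\ge cN$ and $|\mathcal F_Mx|=|\mathcal F_My|$ for all $M\ge N$.*

Theorem 3.3 extends to this setting if bounded noise is allowed.

**Proposition 4.7.** *Suppose $\gamma_\mu=\gamma_{\mu'}$, and fix $w$ and $\epsilon>0$. There is a constant $C$ such that, for every large $N$, some $x,y\in\{0,1\}^N$ have $w$-patch distributions within $\epsilon$ of those of $\mu,\mu'$ and satisfy $\big\||\mathcal F_Mx|-|\mathcal F_My|\big\|_\infty\le C$ for all $M\ge N$.*

## 5. Conclusions

Exact Fourier magnitudes constrain the limiting patch statistics of binary signals only through the autocorrelation. The gradient energies therefore generate all redundant patch regularizers. The invariant that makes box relaxation exact also allows ambiguities in the box to be rounded without error.

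These are worst-case results, and the lengths produced by the proof are very large. We have not proved Theorem 3.3 with exact equality for arbitrary lengths, such as primes, or for oversampled measurements. In those settings we have only Theorem 4.6 and Proposition 4.7.

## Appendix A. Proof of Theorem 4.1

**Lemma A.1.** *Let $X^{(1)},\dots,X^{(r)}:\mathbb Z_N\to\mathbb R^L$ be homometric. Fix a channel $i$, a number $d>0$, and sets $A_1,\dots,A_r\subset\mathbb Z_N$ of the same size $q$. There are homometric refinements $Z^{(j)}$ of length $2^qN$ of the following form. Repeat $X^{(j)}$ periodically. Then, in each residue class belonging to $A_j$, raise half of the entries of channel $i$ by $d$ and lower the other half by $d$.*

*Proof.* For $1\le l\le q$, define $g_l$ on $\mathbb Z_{2^qN}$ by $g_l(uN)=(-1)^{\lfloor u/2^{l-1}\rfloor}$, and by $g_l=0$ off the multiples of $N$. Then $g_l(k+2^{l-1}N)=-g_l(k)$. Write $A_j=\{a_{j1},\dots,a_{jq}\}$ and set
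$$Z^{(j)}(k)=X^{(j)}(k\bmod N)+d\sum_{l=1}^q g_l(k-a_{jl})\,e_i ,$$
where $e_i$ is the $i$-th basis vector. This signal has the stated form.

The transform of the first term vanishes unless $\zeta^N=1$. The transform of $g_l$ vanishes unless $\zeta^{2^{l-1}N}=-1$, that is, unless $\zeta^N$ has order $2^l$. Hence
$$\widehat{Z^{(j)}}(\zeta)=\begin{cases}2^q\,\widehat{X^{(j)}}(\zeta)&\text{if }\zeta^N=1,\\ d\,\zeta^{a_{jl}}\,\widehat{g_l}(\zeta)\,e_i&\text{if }\zeta^N\text{ has order }2^l,\ l\ge1.\end{cases}$$
In both cases $\widehat{Z^{(j)}}(\zeta)\widehat{Z^{(j)}}(\zeta)^*$ does not depend on $j$. ∎

*Proof of Theorem 4.1.* If $Z$ has length $2^aN$ and refines $X$, then $\widehat Z(\zeta)=2^a\widehat X(\zeta)$ whenever $\zeta^N=1$. This proves the "if" part.

For the converse, fix a channel. Suppose its entries in all $r$ signals are multiples of $d\in\{\frac12,\frac14,\dots\}$. We find homometric refinements in the box in which these entries are multiples of $2d$, while the other channels are only repeated. Iterating over $d$ and over the channels then proves the theorem.

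Call an entry of this channel *gray* if it lies in $(0,1)$. Call it *odd* or *even* according to its parity as a multiple of $d$. Odd entries are gray. Let $\alpha_j$ be the fraction of odd entries in signal $j$. The signals are homometric and nonnegative, so the mean $V$ of $x(1-x)$ over this channel is the same for all $j$. Since $x(1-x)\le\frac14$, at least a fraction $4V$ of the entries of each signal is gray.

A *round of size $\tau$* is an application of Lemma A.1 to sets $A_j$ of gray entries of density $\tau$. It keeps all entries in $[0,1]\cap d\mathbb Z$, reverses the parity of the chosen entries, and lowers $V$ by $\tau d^2$. All densities used below lie in $\frac1N\mathbb Z[1/2]$. They correspond to whole numbers of entries after the signals are doubled periodically enough times, which we do as needed.

If $d=\frac12$, then $\alpha_j=4V$ for every $j$, and one round applied to all odd entries finishes the step.

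Suppose $d\le\frac14$. Put $\beta=\max_j\alpha_j$, which we may assume is positive. An odd entry has $x(1-x)\ge d(1-d)\ge3d^2$, so $V_0:=V-\beta d^2>0$. Keeping $V_0$ fixed, we decrease $\beta$ while maintaining
$$\alpha_j\le\beta\ \text{ for all }j,\qquad V=V_0+\beta d^2. \tag{A.1}$$
In particular, the gray fraction of every signal stays at least $4V_0$.

Fix $\tau\in\frac1N\mathbb Z[1/2]$ with $0<\tau\le2V_0$. While $\beta\ge2\tau$, perform a round of size $\tau$, using even gray entries only after the odd ones are exhausted. The new odd fraction is $|\alpha_j-\tau|\le\beta-\tau$. Thus (A.1) holds with $\beta$ replaced by $\beta-\tau$.

After finitely many rounds, $\beta<2\tau\le4V_0$. Signal $j$ then has a fraction at least $4V_0-\alpha_j\ge\beta-\alpha_j$ of even gray entries. Perform a round of size $\beta/2$, using odd entries of density $\alpha_j/2$ and even gray entries of density $(\beta-\alpha_j)/2$. Every signal now has odd fraction exactly $\beta/2$. A last round, applied to all odd entries, removes them. ∎

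## Appendix B. Proof of Theorem 4.3

Mixing each $p_j$ with the same small multiple of the uniform distribution preserves the hypothesis. By (D1), we may therefore assume that every $p_j$ has full support. Since $a_i^2=a_i$ for binary vectors, the $p_j$ have a common mean $\bar a$ and a common covariance matrix.

Fix a dyadic $\delta\in(0,\frac14)$ with $10L\delta<\epsilon$. Choose a dyadic vector $c$ with
$$\|c-2\delta\mathbf 1-(1-4\delta)\bar a\|_\infty<\delta .$$
Then $c\in(\delta,1-\delta)^L$.

For $m\ge2$, put $J=2^m$ and $T=\mathbb F_2^m\setminus\{0\}$. A *pattern* $s=(s_t)_{t\in T}$ of vectors in $\mathbb R^L$ defines the table
$$f_s(g)=c+\sum_{t\in T}s_t(-1)^{t\cdot g},\qquad g\in\mathbb F_2^m .$$

We use Hoeffding's inequality [20]: if $S$ is a sum of $J$ independent variables, each confined to an interval of length one, then $\mathbb P(|S-\mathbb ES|\ge u)\le2e^{-2u^2/J}$.

**Lemma B.1.** *For every $\eta>0$ there are $m\ge2$, a finite set $\mathcal V$ of dyadic vectors with $\|v\|_\infty\le\delta/2$, and distributions $\Pi_1,\dots,\Pi_r$ on $\mathcal V^T$ such that:*

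1. *for $s$ in the support of $\Pi_j$, the table $f_s$ takes values in $(0,1)^L$ and $D(f_s,p_j)\le5L\delta$;*
2. *under $\Pi_j$, all the $s_t$ have the same law $\lambda_j$;*
3. *with $\Lambda(v)=\max_j\lambda_j(v)$, every $j$ satisfies*
$$\sum_{v\in\mathcal V}\big(1+|T|\,\|v\|_\infty\big)\big(\Lambda(v)-\lambda_j(v)\big)\le\eta .$$

*Proof.* Constants in this proof do not depend on $m$. Let $F_j:\mathbb F_2^m\to\{0,1\}^L$ have independent values with law $p_j$, and put
$$S_j(t)=\sum_g(-1)^{t\cdot g}F_j(g)\in\mathbb Z^L,\qquad t\in T .$$
Half of the signs are positive. So the law $\ell_j$ of $S_j(t)$ does not depend on $t$, and its characteristic function is $\varphi_j^{J/2}$, where
$$\varphi_j(\theta)=|\mathbb Ee^{\mathrm i\theta\cdot a}|^2=\mathbb E\cos\big(\theta\cdot(a-a')\big)$$
and $a,a'$ are independent with law $p_j$.

By full support, $a-a'$ equals each basis vector with positive probability. Hence $0\le\varphi_j(\theta)\le e^{-c_1|\theta|^2}$ on $[-\pi,\pi]^L$ for some $c_1>0$. Equality of covariances gives $|\varphi_j-\varphi_{j'}|\le C_1|\theta|^4$. By Fourier inversion,
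$$\sup_z|\ell_j(z)-\ell_{j'}(z)|\le C_1J\int_{\mathbb R^L}|\theta|^4e^{-c_1(J/2-1)|\theta|^2}\,d\theta=O(J^{-1-L/2}).$$
We use this bound for $\|z\|_\infty\le m\sqrt J$. For the remaining $z$ we use Hoeffding's inequality and $\|S_j(t)\|_\infty\le J$. This gives
$$\sum_z(1+\|z\|_\infty)\,|\ell_j(z)-\ell_{j'}(z)|=O\big(m^{L+1}J^{-1/2}+Je^{-2m^2}\big)\longrightarrow0\quad(m\to\infty). \tag{B.1}$$

Now condition $F_j$ on the event
$$\|\mathrm{law}(F_j)-p_j\|_1<\delta,\qquad\|S_j(t)\|_\infty\le\delta J/2\ \text{ for all }t\in T .$$
By Hoeffding's inequality and a union bound, this event fails with probability $O(Je^{-c_2J})$ for some $c_2>0$. The sum in (B.1) therefore still tends to zero for the conditional laws.

Let $\Pi_j$ be the conditional law of the pattern $s_t=(1-4\delta)S_j(t)/J$, and let $\mathcal V$ be the set of all values that occur. The conditional law of $F_j$ is invariant under $GL_m(\mathbb F_2)$, which acts transitively on $T$. This proves (2). Since $|T|\|s_t\|_\infty\le\|S_j(t)\|_\infty$ and $\Lambda-\lambda_j\le\sum_{j'}|\lambda_{j'}-\lambda_j|$, statement (3) holds for large $m$.

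Finally, Walsh inversion gives $f_s=c+(1-4\delta)(F_j-\bar F_j)$, where the mean $\bar F_j$ satisfies $\|\bar F_j-\bar a\|_\infty<\delta$. Thus
$$\|f_s-2\delta\mathbf 1-(1-4\delta)F_j\|_\infty<2\delta .$$
So $f_s$ takes values in $(0,1)^L$ and $\|f_s-F_j\|_\infty<4\delta$. Statement (1) follows from (D1) and (D2). ∎

A *line* in the grid $T^K$ is obtained by fixing all coordinates but one. If the points carry labels in $\mathcal V$, each line carries a pattern in $\mathcal V^T$.

**Lemma B.2.** *Let $\Pi$ be a distribution on $\mathcal V^T$ all of whose marginals equal $\lambda$, and let $0<u_0\le1$. Suppose the points of $T^K$ receive independent states: a point is free with label $v$ with probability $u_0\lambda(v)$, and is otherwise unavailable. One can randomly select disjoint lines of free points, with patterns in the support of $\Pi$, so that each point is left free and uncovered with probability $u_K$, where $u_K\to0$ as $K\to\infty$.*

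*Proof.* Choose $\vartheta\in(0,1]$ so that $\vartheta\,\Pi(s)\le\prod_t\lambda(s_t)$ on the support of $\Pi$. At stage $l=1,\dots,K$, examine the lines in direction $l$. If all points of such a line are still free and its pattern $s$ is in the support of $\Pi$, select it, using an independent coin, with probability $\vartheta\,\Pi(s)/\prod_t\lambda(s_t)$. Points of selected lines cease to be free.

We claim that after stage $l$ each point is free with label $v$ with probability $u_l\lambda(v)$, where
$$u_l=u_{l-1}-\vartheta\,u_{l-1}^{|T|}.$$
Before stage $l$, the state of a point depends only on the initial states and coins in the subgrid obtained by varying its first $l-1$ coordinates. For the points of a line in direction $l$, these subgrids are disjoint, so the states are independent. By induction, the line is selected with pattern $s$ with probability $\vartheta u_{l-1}^{|T|}\Pi(s)$. Summing over the patterns with $s_t=v$ proves the claim.

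The sequence $u_l$ is nonnegative and decreasing, and its limit $u$ satisfies $\vartheta u^{|T|}=0$. ∎

**Lemma B.3.** *There are an integer $n$, a power of two $H$, dyadic vectors $v_\xi$ for $\xi\in\mathbb F_2^n$, and maps $h_1,\dots,h_r:\mathbb F_2^n\to\{0,\dots,H-1\}$ such that the functions*
$$Y_j(g,h)=c+\sum_{\xi:\,h_j(\xi)=h}v_\xi(-1)^{\xi\cdot g},\qquad g\in\mathbb F_2^n,\quad0\le h<H,$$
*take values in $(0,1)^L$ and satisfy $D(Y_j,p_j)\le9L\delta$.*

*Proof.* Apply Lemma B.1 with $\eta=\delta^2/(2r)$, and put $\kappa=\sum_v\Lambda(v)\ge1$. Give the points $\xi\in T^K$ independent labels $v_\xi$ with law $\Lambda/\kappa$. These labels are common to all $j$.

For each $j$, independently declare a point with label $v$ free with probability $\lambda_j(v)/\Lambda(v)$. Apply Lemma B.2 to $\Pi_j$ with $u_0=1/\kappa$, and let $U_j$ be the set of points outside the selected lines. A point of $U_j$ was either never free or is still free. By Lemma B.1(3), for large $K$,
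$$\mathbb E\sum_{\xi\in U_j}\big(1+|T|\|v_\xi\|_\infty\big)\le|T|^K\big(\eta+(1+|T|)u_K\big)\le2\eta|T|^K .$$
Adding over $j$, we can fix an outcome in which each of the $r$ sums is at most $\delta^2|T|^K$.

Put $H_0=|T|^{K-1}$, which we may assume is at least $1/\delta$. For each $j$, the number of selected lines lies between $(1-\delta^2)H_0$ and $H_0$, and
$$\sum_{\xi\in U_j}\|v_\xi\|_\infty\le\delta^2H_0 .$$
Split $U_j$ into groups, closing a group as soon as the sum of its norms reaches $\delta/2$. Each group has norm sum at most $\delta$, and there are at most $2\delta H_0+1\le3\delta H_0$ groups. The lines and groups thus partition $T^K$ into at most $(1+3\delta)H_0$ parts.

Let $H$ be a large power of two, and take $q=\lfloor H/((1+3\delta)H_0)\rfloor$ copies of the labelled grid. For each $j$, their union is partitioned into at most $H$ parts. At least $(1-4\delta)H$ of these are selected lines when $H$ is large, because $(1-\delta^2)/(1+3\delta)>1-4\delta$. Number the parts from $0$, and let $h_j(\xi)$ be the number of the part containing $\xi$.

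Identify the point $(t_1,\dots,t_K)$ of the $i$-th copy with
$$e_i\otimes t_1\otimes\dots\otimes t_K\in\mathbb F_2^q\otimes(\mathbb F_2^m)^{\otimes K}=\mathbb F_2^n .$$
This identification is injective, since a nonzero pure tensor over $\mathbb F_2$ determines its factors. Put $v_\xi=0$ and $h_j(\xi)=0$ for all other $\xi\in\mathbb F_2^n$.

A line has the form $\{At:t\in T\}$ for an injective linear map $A:\mathbb F_2^m\to\mathbb F_2^n$. If part $h$ is a selected line with pattern $s$, then $Y_j(g,h)=f_s(A^Tg)$. Since $A^T$ is surjective, $Y_j(\cdot,h)$ has the same law as $f_s$, and Lemma B.1(1) applies. For every other $h$, we have $\|Y_j(g,h)-c\|_\infty\le\delta$, so the values again lie in $(0,1)^L$. By (D1), $D(Y_j,p_j)\le5L\delta+4L\delta$. ∎

*Proof of Theorem 4.3.* It remains to transfer the $Y_j$ to a cyclic group. We first express them as filtered versions of a single function on $\Gamma=\mathbb Z^n\times\mathbb Z_{2H}$.

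Write $\chi_\xi(g)=(-1)^{\xi\cdot g}$ for $g\in\mathbb Z^n$. Define
$$Q_j(g,h)=2^{-n}\sum_{\xi:\,h_j(\xi)=h}\chi_\xi(g)\quad\text{for }g\in\{0,1\}^n,$$
and $Q_j(g,h)=0$ for other $g$. By orthogonality of characters, convolution with $Q_j$ sends $\chi_\xi(g)\psi(h)$ to $\chi_\xi(g)\psi(h-h_j(\xi))$, for any function $\psi$ on $\mathbb Z_{2H}$. In particular $\sum Q_j=1$. The reflected filter $\widetilde Q_j(g,h)=Q_j(-g,-h)$ produces the opposite shift.

Let $W_j$ be the convolution of $Q_j$ with all the $\widetilde Q_l$, $l\ne j$. It shifts the $\chi_\xi$ component by $2h_j(\xi)-\sigma(\xi)$, where $\sigma=h_1+\dots+h_r$. Put
$$P(g,h)=\sum_\xi v_\xi\,\chi_\xi(g)\,\mathbf 1_{\{0,1\}}\big(h-\sigma(\xi)\big),$$
with the argument of the indicator taken modulo $2H$. Then, for $0\le h<2H$,
$$c+(W_j*P)(g,h)=Y_j\big(g\bmod2,\lfloor h/2\rfloor\big)=:Y_j'(g,h).$$

Next we truncate $P$. Let $\rho>r$ be a large power of two, and set
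$$\Omega=[0,\rho^2)^n\times\mathbb Z_{2H},\qquad\omega(g)=\min\Big\{1,\ \rho^{-1}\,\mathrm{dist}_\infty\big(g,\ \mathbb Z^n\setminus[\rho,\rho^2-\rho)^n\big)\Big\}.$$
The function $\omega$ is dyadic and $1/\rho$-Lipschitz, and it equals $1$ on all but a fraction $4n/\rho$ of $\Omega$. The filter $W_j$ is supported where $\|g\|_\infty\le r$. Hence $W_j*(\omega P)$ is supported in $\Omega$, and
$$\|W_j*(\omega P)-\omega\,(W_j*P)\|_\infty\le r\|W_j\|_1\|P\|_\infty/\rho .$$

The dyadic function $X_j=c+W_j*(\omega P)$ on $\Omega$ is thus within $O(1/\rho)$ of $(1-\omega)c+\omega Y_j'$. The latter takes values in a compact subset of $(0,1)^L$ that does not depend on $\rho$. Also, $Y_j'$ has the same law on $\Omega$ as $Y_j$. For large $\rho$, it follows that $X_j$ takes values in the box and that $D(X_j,p_j)\le10L\delta<\epsilon$.

Finally, let $N=2H\rho^{2n}$, a power of two. The homomorphism
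$$\Psi:\Gamma\to\mathbb Z_N,\qquad\Psi(g,h)=g_1+\rho^2g_2+\dots+\rho^{2(n-1)}g_n+\rho^{2n}h,$$
is a bijection on $\Omega$. Define $X^{(j)}$ by $X^{(j)}\circ\Psi=X_j$ on $\Omega$.

Let $\Psi_*$ denote summation of a finitely supported function over the fibers of $\Psi$. This operation respects convolution and reflection, so
$$X^{(j)}=c+\Psi_*W_j*\Psi_*(\omega P).$$
At a frequency $\zeta\ne1$, the transform of $X^{(j)}$ is the common vector $\widehat{\Psi_*(\omega P)}(\zeta)$ times a scalar of modulus $\prod_{l=1}^r|\widehat{\Psi_*Q_l}(\zeta)|$, which does not depend on $j$. At $\zeta=1$ the transform is $Nc+\sum\omega P$ for every $j$. The signals are therefore homometric. ∎

## Appendix C. Proof of Theorem 3.1 to Corollary 3.5

*Proof of Theorem 3.3.* (2) ⇒ (1). The number $\mathrm{Aut}_p(x)_s/N$ is the probability under $\mathrm{pat}_{s+1}(x)$ that the first and last letters are $1$. Taking $w=s+1$ gives $|\gamma_{\mu_j}(s)-\gamma_{\mu_{j'}}(s)|<2\epsilon$ for every $\epsilon>0$.

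(1) ⇒ (2). Choose a power of two $L\ge\max\{w,4w/\epsilon\}$. The distributions $p_j=\mathrm{pat}_L(\mu_j)$ have the same second moments. Corollary 4.4 gives homometric signals $Z^{(j)}:\mathbb Z_{N'}\to\{0,1\}^L$, with $N'$ a power of two and $\|\mathrm{law}(Z^{(j)})-p_j\|_1<\epsilon/2$. Put $N_0=LN'$ and concatenate their values:
$$x^{(j)}_{kL+i}=Z^{(j)}_i(k),\qquad0\le i<L .$$
For a lag $s$, write $i+s=s_iL+i'$ with $0\le i'<L$. Then
$$\mathrm{Aut}_p(x^{(j)})_s=\sum_{i=0}^{L-1}\sum_kZ^{(j)}_{i'}(k+s_i)\,Z^{(j)}_i(k),$$
which does not depend on $j$. So the magnitudes are equal.

For $i\le L-w$, the windows starting at positions congruent to $i$ modulo $L$ lie inside single blocks. By stationarity of $\mu_j$, their distribution is at distance less than $\epsilon/2$ from $\mathrm{pat}_w(\mu_j)$. The other windows form a fraction less than $w/L$, so they add at most $2w/L\le\epsilon/2$ to the distance.

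Periodic repetition preserves both patch distributions and equality of magnitudes. This covers all multiples of $N_0$. ∎

*Proof of Corollary 3.4.* For each $l\ge1$, choose finitely many processes in $\mathcal M(\gamma)$ whose $l$-patch distributions are $1/l$-dense in $\mathrm{pat}_l(\mathcal M(\gamma))$. Apply Theorem 3.3 to them with $w=l$ and $\epsilon=1/l$. This gives lengths $2^{n_l}$, which we may take to be strictly increasing. For $n_l\le n<n_{l+1}$, let $b_n$ be the common magnitude at length $2^n$.

When $l\ge w$, every point of $\mathrm{pat}_w(\mathcal M(\gamma))$ is within $2/l$ of $\mathrm{pat}_w(\mathrm{Sol}(b_n))$. Conversely, let $y^{(n)}\in\mathrm{Sol}(b_n)$. Its normalized autocorrelation equals that of the constructed signals, so it tends to $\gamma$ at every lag. Every weak limit point of $\mu_{y^{(n)}}$ therefore lies in $\mathcal M(\gamma)$. Compactness gives the other half of the Hausdorff convergence. ∎

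*Proof of Corollary 3.5.* If $|\mathcal Fx|=|\mathcal Fy|$, then $\gamma_{\mu_x}=\gamma_{\mu_y}$. So $\Delta_N(R)$ never exceeds the stated maximum, which is attained by compactness. Theorem 3.3 applied to a maximizing pair, together with the continuity of $\Phi$, gives the matching lower bound. ∎

*Proof of Theorem 3.1.* The implication (3) ⇒ (1) follows from [15, Theorem 3.1], and (1) ⇒ (2) is trivial. Assume (2). By Corollary 3.5,
$$\Phi(\mathrm{pat}_w(\mu))=\Phi(\mathrm{pat}_w(\mu')) \tag{C.1}$$
whenever $\gamma_\mu=\gamma_{\mu'}$. We show that agreement at the lags $0,\dots,w-1$ is enough.

For $S\subset\{0,\dots,w-1\}$ with $0\in S$, put
$$m_S(\mu)=\mathbb E_\mu\prod_{k\in S}(1-2x_k).$$
These numbers are affine in $\mu$ and determine $\mathrm{pat}_w(\mu)$. Those with $|S|\le2$ are determined by $\gamma_\mu(0),\dots,\gamma_\mu(w-1)$. All of them vanish for the fair coin process $\nu$.

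For $|S|\ge3$, define a process $\nu_S^\pm$ as follows. Concatenate independent blocks of length $2w$, each uniform subject to $\prod_{k\in S}(1-2x_k)=\pm1$, and apply a uniform shift modulo $2w$. The coordinates are fair and pairwise independent, so the autocorrelation is $\gamma_\nu$.

Before the shift, a product $\prod_{k\in A}(1-2x_k)$ has nonzero mean only if $A$ is a union of sets $S+2wl$ with $l\in\mathbb Z$. Hence $m_{S'}(\nu_S^\pm)$ equals $\pm1/(2w)$ for $S'=S$ and is zero otherwise. Taking mixtures of $\nu$ and the $\nu_S^\pm$, we see that every sufficiently small vector $(m_S)_{|S|\ge3}$ is attained in $\mathcal M(\gamma_\nu)$.

Now suppose $\gamma_\mu$ and $\gamma_{\mu'}$ agree at the lags below $w$. Fix $t\in(0,1)$, and for $u\in[0,1]$ put
$$\mu_u=(1-u)\mu+u\mu',\qquad P_u=\mathrm{pat}_w\big((1-t)\mu_u+t\nu\big).$$
If $u'$ is close to $u$, there is $\nu'\in\mathcal M(\gamma_\nu)$ with
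$$m_S(\nu')=\frac{1-t}{t}\big(m_S(\mu_{u'})-m_S(\mu_u)\big)\quad\text{for all }S,$$
both sides being zero when $|S|\le2$. Then $P_{u'}=\mathrm{pat}_w((1-t)\mu_u+t\nu')$. This process has the same autocorrelation as $(1-t)\mu_u+t\nu$, so $\Phi(P_{u'})=\Phi(P_u)$. Thus $\Phi(P_u)$ is locally constant in $u$, and $\Phi(P_0)=\Phi(P_1)$. Letting $t\to0$ proves (C.1) for $\mu$ and $\mu'$.

Consequently, $R(x)$ is a function of the numbers $\mathrm{Aut}_p(x)_s/N$ for $0\le s<w$. The identities
$$\|\nabla^nx\|_2^2=\sum_{s=-n}^n(-1)^s\binom{2n}{n+s}\mathrm{Aut}_p(x)_{|s|},\qquad0\le n<w,$$
form an invertible triangular system. This gives (3). ∎

## Appendix D. Proof of Theorem 4.5 to Proposition 4.7

*Proof of Theorem 4.5.* Apply Corollary 4.4, with $L^2$ channels and accuracy $\epsilon/2$, to the laws of an $L\times L$ block under the $\mu_j$. This gives signals $Z^{(j)}$ on some $\mathbb Z_{N'}$. Define images of side $N=LN'$ by
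$$x^{(j)}(kL+i,\ k'L+i')=Z^{(j)}_{(i,i')}(k),\qquad0\le i,i'<L .$$
At each lag, the periodic autocorrelation is $N'$ times a fixed sum of cross-correlations of $Z^{(j)}$. It therefore does not depend on $j$. All but a fraction $2w/L$ of the $w\times w$ windows lie inside single blocks. The patch estimate follows for large $L$, as in Theorem 3.3. ∎

*Proof of Theorem 4.6.* The alternatives exclude each other, as one sees by taking $M=N$. Expanding $\phi$ as a multilinear polynomial gives
$$R(x)=c_\emptyset N+\sum_Sc_S\,n_S(x),\qquad n_S(x)=\sum_k\prod_{i\in S}x_{k+i},$$
where $S$ ranges over the subsets of $\{0,\dots,w-1\}$ containing $0$. The terms with $|S|\le2$ are autocorrelations. If $c_S=0$ whenever $|S|\ge3$, the triangular system in Appendix C gives (1).

Otherwise, choose $S$ of least size subject to $|S|\ge3$ and $c_S\ne0$. Put $a_i=2w\cdot3^i$ and
$$A(z)=\sum_{i\in S}z^{i-a_i},\qquad B(z)=\sum_{l\in S}z^{a_l}.$$
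The products $A(z)B(z)$ and $A(z)B(1/z)$ have equal modulus on the unit circle. Their exponents are $i+a_l-a_i$ and $i-a_l-a_i$, respectively. In either product, an exponent determines $i$ by reduction modulo $2w$, and then determines $l$. So all coefficients are $0$ or $1$.

Group the exponents into clusters according to their quotient by $2w$. Different clusters are more than $w$ apart. The nonzero differences $3^l-3^i$ are distinct, and $3^l+3^i$ determines $\{i,l\}$. The first product therefore has the cluster $S$ and otherwise only single points. Every cluster of the second product has at most two points.

Let $E$ be $w$ plus the largest absolute value of an exponent, and put $q=\lfloor N/(2E)\rfloor$. Multiply both products by $\sum_{u=0}^{q-1}z^{(2u+1)E}$, and let $x,y\in\{0,1\}^N$ be the coefficient vectors. Then $|\mathcal F_Mx|=|\mathcal F_My|$ for all $M\ge N$. In particular, $n_{S'}(x)=n_{S'}(y)$ for $|S'|\le2$.

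If $|S'|\ge3$ and $c_{S'}\ne0$, then $|S'|\ge|S|$. Hence $n_{S'}(y)=0$, while $n_{S'}(x)$ is $q$ for $S'=S$ and zero otherwise. Thus $R(x)-R(y)=qc_S$, which proves (2). ∎

For third-order total variation, $\phi(a)=|a_0-3a_1+3a_2-a_3|$, and
$$c_{\{0,1,2,3\}}=\sum_{a\in\{0,1\}^4}(-1)^{a_0+a_1+a_2+a_3}\phi(a)=-4 .$$
Alternative (2) therefore holds, as claimed in Remark 3.2.

*Proof of Proposition 4.7.* Take $x',y'$ of length $N_0$ from Theorem 3.3, with accuracy $\epsilon/2$. Repeat each $q=\lfloor N/N_0\rfloor$ times and append zeros to obtain $x,y$ of length $N$. The patch distributions change by $O(1/N)$.

The function $|\widehat{x'}(\zeta)|-|\widehat{y'}(\zeta)|$ is Lipschitz on the unit circle and vanishes when $\zeta^{N_0}=1$. Its absolute value is thus at most $C'|1-\zeta^{N_0}|$ for some constant $C'$. For every $\zeta$ on the circle,
$$\big||\widehat x(\zeta)|-|\widehat y(\zeta)|\big|\le C'\,|1-\zeta^{N_0}|\,\Big|\sum_{u=0}^{q-1}\zeta^{uN_0}\Big|=C'\,|1-\zeta^{qN_0}|\le2C' .$$
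This proves the proposition with $C=2C'$. ∎

## References

[1] Patterson AL. Ambiguities in the X-ray analysis of crystal structures. Phys Rev. 1944;65:195–201.

[2] Rosenblatt J, Seymour PD. The structure of homometric sets. SIAM J Algebraic Discrete Methods. 1982;3:343–350.

[3] Rosenblatt J. Phase retrieval. Commun Math Phys. 1984;95:317–343.

[4] Erickson WQ, Jones NB. Homometric subsets of $\mathbb Z_n$ with cardinality 5: classification and enumeration. arXiv:2412.08997.

[5] Katz DJ, Rahman A, Ward MJ. Sequences with identical autocorrelation functions. arXiv:2308.07467.

[6] Bendory T, Edidin D, Gonzalez I. Finite alphabet phase retrieval. arXiv:2301.10647.

[7] Xia Y, Xu Z. Fourier phase retrieval for finite unions of intervals. arXiv:2606.19855.

[8] Grünbaum FA, Moore CC. The use of higher-order invariants in the determination of generalized Patterson cyclotomic sets. Acta Cryst A. 1995;51:310–323.

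[9] Höffe M, Baake M. Surprises in diffuse scattering. Z Kristallogr. 2000;215:441–444.

[10] Baake M, Grimm U. Can kinematic diffraction distinguish order from disorder? arXiv:0810.5750.

[11] Julesz B, Gilbert EN, Victor JD. Visual discrimination of textures with identical third-order statistics. Biol Cybern. 1978;31:137–140.

[12] Ravy S. Homometry in the light of coherent beams. arXiv:1303.3792.

[13] Yellott JI. Implications of triple correlation uniqueness for texture statistics and the Julesz conjecture. J Opt Soc Am A. 1993;10:777–793.

[14] Chang H, Lou Y, Ng MK, Zeng T. Phase retrieval from incomplete magnitude information via total variation regularization. SIAM J Sci Comput. 2016;38:A3672–A3695.

[15] Wong WH, Lou Y, Marchesini S, Zeng T. One-dimensional phase retrieval: regularization, box relaxation and uniqueness. arXiv:1904.10157.

[16] Lovász L, Spencer J, Vesztergombi K. Discrepancy of set-systems and matrices. European J Combin. 1986;7:151–160.

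[17] McFarland RL. A family of difference sets in non-cyclic groups. J Combin Theory Ser A. 1973;15:1–10.

[18] Rödl V. On a packing and covering problem. European J Combin. 1985;6:69–78.

[19] OpenAI. Preprint on flat real Littlewood polynomials, 2026. github.com/openai/math. Cited from memory; no result from it is used.

[20] Hoeffding W. Probability inequalities for sums of bounded random variables. J Amer Statist Assoc. 1963;58:13–30.
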